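\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\nt}{\mathrm{NT}}
\newcommand{\tl}{\mathrm{T}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}
\title{A Short Proof of Optimal Play in the Path Guessing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Pendergrass's theorem on optimal play in the Path
Guessing Game, where a Guesser bets on the moves that a Chooser makes through a
finite directed graph. Two identities for a single round handle fans, trees,
terminating graphs and strongly connected graphs alike. On strongly connected
graphs, optimality refers to the growth rate of the expected fortune. On
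terminating graphs it refers to the expected final fortune, and the Guesser's
exact guarantee assumes a Chooser who ends the game and ignores her past
guesses. Neither assumption can be dropped. For unrestricted strategies on
terminating graphs, we show that the game played for the long-run expected
fortune has the same value, with $\varepsilon$-optimal positional strategies
for both players.
\end{abstract}

\section{Introduction}

In this paper we reprove the main theorem of Pendergrass \cite{P} on the Path
Guessing Game. The theorem says that both players should act according to the
ratios of one vector $u$, which is found by linear algebra. It is stated in
four parts: for fans, trees, terminating graphs, and strongly connected
aperiodic graphs \cite[Theorems 1, 2, 5 and 9]{P}. We treat all four.

The game extends the Lying Oracle Game of Koether and Osoinach \cite{KO}. The
argument in \cite{P}, which is the only one we know, solves fans by an estimate
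involving a critical wager and trees by induction. It handles graphs with
cycles by truncating the game, passing to a limit, restricting to positional
strategies, and reducing optimal play to a fan again. For strongly connected
graphs the last step is only sketched.

Our proof works on the graph itself. Divide the Guesser's discounted fortune by
the entry of $u$ at the current node. The Chooser's strategy makes this
quotient a supermartingale whatever she does, and the Guesser's strategy makes
it a martingale whatever he does. Each fact is a one-line computation, and each
part of the theorem follows in a few more lines. We need no minimax theorem, no
reduction to positional strategies, and no prior knowledge that optimal
strategies exist.

When play can last forever, the word ``optimal'' needs a definition, which the
statements in \cite{P} leave implicit. We take ours from the proofs there. On
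terminating graphs those proofs arrive at the expected final fortune, with
positional strategies and a Chooser who ends the game. Theorem~\ref{t:term}
covers a larger class of strategies. On strongly connected graphs they measure
a pair of strategies by the discount factor that keeps the expected fortune
finite and nonzero, which amounts to its growth rate. Theorem~\ref{t:sc} covers
all strategies, and periodic graphs too. Examples~\ref{x:loop}
and~\ref{x:oracle} show that several stronger readings are false.

The strategies and values are due to Pendergrass, and forms of both one-round
identities occur inside his proofs. Our contribution is to show that they
suffice. The methods are classical. The Guesser's rule is a randomized form of
Kelly's proportional betting \cite{K}, \cite[Chapter 6]{CT}. Certifying a
strategy by a supermartingale is standard in gambling theory \cite{DS}, as is
the use of a positive eigenvector in risk-sensitive games (see \cite{GGPP}).
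Discounting was used to obtain $\varepsilon$-optimal stationary strategies in
recursive games by Thuijsman and Vrieze \cite{TV}. We use no result from these
works. Beyond elementary facts on probability and finite Markov chains, we
quote only the Perron--Frobenius theorem, which is needed to define the
strategies on strongly connected graphs.

\subsection{Description of the Game}

Let $\G$ be a directed graph on $N$ nodes, with loops allowed. Write $i\to j$
for an edge and $n_i$ for the out-degree of $i$. A node $j$ with $n_j=0$ is
\emph{terminal} and carries a given value $v_j>0$. Play begins at a
non-terminal node, with the Guesser holding one dollar.

In a round at node $i$, the Guesser announces the fraction $w\in[0,1]$ of her
fortune that she wagers, and secretly guesses a successor $g$ of $i$. The
Chooser then moves to a successor $j$, and her fortune is multiplied by
\begin{equation}\label{e:payoff}
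 1-w+o_i\,w\,\one_{\{g=j\}},\qquad\text{where } o_i=\max(n_i,2).
\end{equation}
This is the payoff rule of \cite{P} written as one formula. If $j$ is terminal,
the fortune is also multiplied by $v_j$ and play stops. Let $T\le\infty$ be the
number of rounds played. Let $X_t$ and $F_t$ be the position and the fortune
after $t$ rounds, both held constant from time $T$ on.

Strategies may be random and may depend on the whole history. Given the history
and the current wager, the guess and the move are independent. A strategy is
\emph{positional} if it uses only the current node and, for the Chooser, the
current wager. A strategy of the Chooser is \emph{blind} if it uses only the
nodes visited and the fractions wagered so far, and so ignores the past guesses
and the fortune. Every positional strategy of the Chooser is blind.

The Guesser maximizes and the Chooser minimizes. A number is the \emph{value}
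for a given payoff if each player can guarantee it to within any
$\varepsilon>0$. A strategy is \emph{optimal} if it guarantees the value
exactly.

\section{The Game in a Single Round}

The \emph{propagation matrix} $M$ has $m_{i,j}=1/o_i$ if $i\to j$, has
$m_{j,j}=1$ if $j$ is terminal, and is zero elsewhere. Let $d>0$. We call a
positive vector $u$ a \emph{reciprocal value vector with discount $d$} if
\begin{equation}\label{e:u}
 (Mu)_i=d\,u_i\quad\text{for non-terminal } i,\qquad
 u_j=1/v_j\quad\text{for terminal } j.
\end{equation}
The Chooser \emph{follows $u$} if, whatever the history and the wager, he takes
the edge $i\to j$ with probability
\begin{equation}\label{e:p}
 p_{i,j}=\frac{u_j}{\sum_{k:\,i\to k}u_k}=\frac{u_j}{d\,o_i\,u_i}.
\end{equation}
Put $p_{i,\min}=\min_{j:\,i\to j}p_{i,j}$. The Guesser \emph{follows $u$} if
she wagers $w=1$ when $n_i=1$, and otherwise uses a wager $w$ and guessing
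probabilities $q_{i,j}$ given by
\begin{equation}\label{e:q}
 w=1-n_i\beta p_{i,\min},\qquad w\,q_{i,j}=p_{i,j}-\beta p_{i,\min}.
\end{equation}
The parameter $\beta\in[0,1]$ may be fixed, or drawn afresh in each round from
a distribution depending only on the node. The numbers
$p_{i,j}-\beta p_{i,\min}$ are nonnegative and sum to $w$. So \eqref{e:q}
defines a probability vector when $w>0$, and when $w=0$ it holds for any guess.

Define the \emph{adjusted fortune} by
\[
 Z_t=\begin{cases} d^{\,t}F_t/u_{X_t} & \text{if } t<T,\\
                   d^{\,T}F_T & \text{if } t\ge T.\end{cases}
\]

\begin{lemma}[The adjusted fortune]\label{l:main}
Let $u$ satisfy \eqref{e:u}, and let $t\ge0$.
\begin{enumerate}
\item If the Chooser follows $u$, then $E[Z_t]\le Z_0$ against every strategy.
\item If the Guesser follows $u$, then $E[Z_t]=Z_0$ against every strategy.
\item If the Guesser follows $u$ and the Chooser is blind, then
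      $E[Z_t\mid X_0,\dots,X_t]=Z_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A round with move $i\to j$ multiplies $Z$ by $d\,u_i/u_j$ times
\eqref{e:payoff}, whether or not $j$ is terminal. By \eqref{e:p} this factor is
\[
 R(w,g,j)=\frac{1}{p_{i,j}}\left(\frac{1-w}{o_i}+w\,\one_{\{g=j\}}\right).
\]
If the Chooser follows $u$, then for every wager $w$ and guess $g$,
\begin{equation}\label{e:C}
 \sum_{j}p_{i,j}\,R(w,g,j)=\frac{n_i}{o_i}(1-w)+w\le1 .
\end{equation}
If the Guesser follows $u$, then for every wager $w$ she makes and every
move $j$,
\begin{equation}\label{e:G}
 \sum_{g}q_{i,g}\,R(w,g,j)
 =\frac{1}{p_{i,j}}\left(\frac{1-w}{o_i}+w\,q_{i,j}\right)=1 .
\end{equation}
The last step is \eqref{e:q} if $n_i\ge2$, and $w=q_{i,j}=p_{i,j}=1$ if
$n_i=1$. Conditioning on the history and the wager in each round gives (a)
and (b).

Against a blind Chooser, the sequence of wagers and nodes can be generated
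before any guess is drawn. Given that sequence, the guesses are independent
with the laws $q$. The factors $R$ are then independent, each with mean $1$ by
\eqref{e:G}. This gives (c).
\end{proof}

\section{The Game on Fans and Trees}

In this section $\G$ is a rooted tree, with edges directed away from the root.
Play starts at the root, and the payoff is $E[F_T]$.

\begin{theorem}[Optimal play on fans and trees]\label{t:tree}
Put $u_j=1/v_j$ at the leaves, and define
$u_i=o_i^{-1}\sum_{j:\,i\to j}u_j$ recursively at the other nodes. Then the
value of the game is $1/u_{\mathrm{root}}$, and following $u$ is optimal for
both players.
\end{theorem}

\begin{proof}
The vector $u$ satisfies \eqref{e:u} with $d=1$, and $Z_t=F_T$ when $t$ is the
height of the tree. Apply Lemma~\ref{l:main}(a) and (b).
\end{proof}

A \emph{fan} is a tree of height one. If it has $n$ leaves, its value is $2v_1$
for $n=1$ and the harmonic mean $H=n/\sum_j v_j^{-1}$ for $n\ge2$. For fans,
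\cite{P} also determines which strategies are optimal. When $n=1$ the Guesser
must plainly wager everything. When $n\ge2$ the answer comes from the same two
identities. We drop the index of the root.

\begin{theorem}[Uniqueness on fans]\label{t:fan}
On a fan with $n\ge2$ leaves, every optimal strategy of the Guesser satisfies
\eqref{e:q} almost surely, for some random $\beta\in[0,1]$. Every optimal
strategy of the Chooser answers each wager $w>1-np_{\min}$ with $p$. In
particular, $p$ is his only optimal strategy that ignores the wager.
\end{theorem}

\begin{proof}
Here $F_T=HR$, and \eqref{e:C} is an equality. Fix a strategy of the Guesser,
and let $\rho_j(w)$ be the mean of $R$ when the wager is $w$ and the move is
$j$. By \eqref{e:C}, $\sum_jp_j\rho_j(w)=1$. The Chooser can select the
smallest $\rho_j(w)$, so optimality forces $\rho_j(w)=1$ for all $j$, almost
surely. This says that $w\,q_j=p_j-(1-w)/n$. The left side is nonnegative, so
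$(1-w)/n=\beta p_{\min}$ with $\beta\in[0,1]$, which is \eqref{e:q}.

Now let an optimal Chooser answer $w>1-np_{\min}$ with $p'$. For the guess $g$,
the mean of $R$ is $w\,p'_g/p_g$ plus a term independent of $g$. These means
are at most $1$. By \eqref{e:G} their average is $1$ under the weights $q_g$ of
\eqref{e:q}, which are positive for this $w$. So the means are all equal,
$p'_g/p_g$ is constant, and $p'=p$.
\end{proof}

The uniqueness asserted for the Chooser in \cite{P} cannot extend to all
wagers. After a zero wager he may just as well move to a leaf of least value.

\section{The Game on Terminating Graphs}

Suppose that $\G$ is \emph{terminating}, meaning that a terminal node can be
reached from every node. List the non-terminal nodes first, and write
\[
 M=\begin{pmatrix}A&B\\0&I\end{pmatrix},\qquad
 u_0=\begin{pmatrix}\one\\ u_{\tl}\end{pmatrix},
\]
where $u_{\tl}$ holds the reciprocals of the terminal values. In \cite{P} the
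\emph{limiting strategies} are those that follow $u=\lim_sM^su_0$, and the
\emph{limiting values} are $v_i=1/u_i$. We first check that these exist.

\begin{lemma}[Limiting values]\label{l:values}
There is $\theta\in(0,1)$ such that, for every $d>\theta$, the series
\[
 u^{(d)}_{\nt}=\sum_{s\ge0}d^{-s-1}A^sB\,u_{\tl}
\]
extends $u_{\tl}$ to a reciprocal value vector $u^{(d)}$ with discount $d$.
This vector is continuous in $d$, and $M^su_0\to u^{(1)}$.
\end{lemma}

\begin{proof}
The row sums of $M$ are at most $1$, so $M$ describes a random walk that may be
killed. From any node, this walk reaches a terminal node within $N$ steps with
positive probability. Hence every row sum of $A^N$ is less than $1$, and
$A^s=O(\theta^s)$ for some $\theta\in(0,1)$. This gives convergence and
continuity. Each entry of the sum is positive because each node has a path to a
terminal node. Shifting the index gives
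$Au^{(d)}_{\nt}+Bu_{\tl}=d\,u^{(d)}_{\nt}$, which is \eqref{e:u}. Finally,
$M^su_0-u^{(1)}=M^s(u_0-u^{(1)})$ has terminal part $0$ and non-terminal part
$A^s(\one-u^{(1)}_{\nt})\to0$.
\end{proof}

\begin{theorem}[Optimal play on terminating graphs]\label{t:term}
Let $\G$ be terminating, and let play start at $i$.
\begin{enumerate}
\item The Chooser's limiting strategy ends the game almost surely, and gives
      $E[F_T]\le v_i$ against every strategy.
\item Each limiting strategy of the Guesser gives
      $E[F_T]=\lim_tE[F_t]=v_i$ against every blind strategy that ends the
      game almost surely.
\end{enumerate}
Thus the limiting strategies are optimal for the payoff $E[F_T]$ when the
Chooser is confined to blind strategies that end the game almost surely.
\end{theorem}

\begin{proof}
Take $d=1$, so that $Z_0=v_i$, and $Z_t=F_T$ on $\{T\le t\}$. In (a), $X_t$ is
a finite Markov chain that gives every edge positive probability, so
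$T<\infty$ almost surely. Lemma~\ref{l:main}(a) gives
$E[F_T;\,T\le t]\le E[Z_t]\le v_i$. In (b), Lemma~\ref{l:main}(c) gives
\[
 E[F_T;\,T\le t]=v_i\Prob(T\le t),\qquad
 E[F_t;\,T>t]=v_i\,E[u_{X_t};\,T>t].
\]
In both cases let $t\to\infty$, using monotone convergence.
\end{proof}

The proof in \cite{P} begins with the payoff $\limsup_tE[F_t]$, which makes
sense even if play never ends. Moving the discount slightly away from $1$
solves that game too, with no restriction on either player.

\begin{theorem}[The unrestricted game]\label{t:value}
Let $\G$ be terminating, and let play start at $i$. For the payoff
$\limsup_tE[F_t]$ the value is $v_i$. Each player guarantees it to within any
given $\varepsilon>0$ by following $u^{(d)}$ with $d$ close enough to $1$,
where $d<1$ for the Guesser and $d>1$ for the Chooser.
\end{theorem}

\begin{proof}
If $\theta<d<1$, then $F_t\ge Z_t$ as soon as $d^{\,t}\le\min_ju^{(d)}_j$. By
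Lemma~\ref{l:main}(b), the Guesser secures $E[F_t]\ge1/u^{(d)}_i$ for all large
$t$. If $d>1$, then $F_t\le Z_t$ as soon as $d^{\,t}\ge\max_ju^{(d)}_j$. By
Lemma~\ref{l:main}(a), the Chooser secures $E[F_t]\le1/u^{(d)}_i$ for all large
$t$. Both bounds tend to $v_i$ as $d\to1$.
\end{proof}

The same strategies justify the step in \cite{P} that discards a Chooser who
fails to end the game. If he is blind and the Guesser follows $u^{(d)}$ with
$\theta<d<1$, then Lemma~\ref{l:main}(c) gives
\[
 E[F_t]\ge d^{-t}\,Z_0\,\Prob(T>t)\,\min_ju^{(d)}_j .
\]
This tends to infinity if the resulting play has $\Prob(T=\infty)>0$.

\begin{example}\label{x:loop}
The qualifications in Theorems~\ref{t:term} and~\ref{t:value} are needed. Take
one non-terminal node, with a loop and an edge to a terminal node of value $c$.
Its limiting value is $c$. The limiting strategies move and guess uniformly,
with wager $w=1-\beta$.

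If $c=2$, a Chooser who loops forever holds every limiting strategy to
$E[F_t]=1<c$. If $c=1/2$, a Guesser who always stakes everything on the loop
gets $E[F_t]=1>c$ against the limiting strategy, although $F_T=0$ almost
surely. So for the payoff $\limsup_tE[F_t]$, neither player's limiting strategy
need be optimal, even against positional opponents.

Finally, fix $\beta<1$. While the Chooser loops, the fortune is a product of
independent, equally likely factors $1\pm w$. It tends to $0$ almost surely,
since $(1+w)(1-w)<1$. A Chooser who watches the fortune can leave once it falls
below $\varepsilon$. He then ends the game almost surely, with
$F_T\le2c\varepsilon$. So blindness cannot be dropped from
Theorem~\ref{t:term}(b). \hfill$\blacksquare$
\end{example}

\section{The Game on Strongly Connected Graphs}

Let $\G$ be strongly connected, with at least one edge. There are no terminal
nodes, and $M$ is a nonzero irreducible nonnegative matrix. By the
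Perron--Frobenius theorem \cite{Minc}, its spectral radius $r$ is positive and
has a positive eigenvector $u$, unique up to scale. So $u$ satisfies
\eqref{e:u} with $d=r$. The \emph{limiting strategies} are those that follow
$u$, and we put $v_i=1/u_i$. If $\G$ is aperiodic, then $r^{-s}M^s\one$
converges to a positive multiple of $u$, again by Perron--Frobenius theory.
These are therefore the strategies of \cite{P}.

\begin{theorem}[Optimal play on strongly connected graphs]\label{t:sc}
Let play start at $i$. For every $t$ and against every opposing strategy,
\begin{enumerate}
\item the Chooser's limiting strategy gives $r^tE[F_t]\le v_i\max_ju_j$;
\item each limiting strategy of the Guesser gives $r^tE[F_t]\ge v_i\min_ju_j$.
\end{enumerate}
Thus the limiting strategies are optimal for the growth rate
$\limsup_tE[F_t]^{1/t}$, whose value is $1/r$. For each $t$ they are also
optimal for the payoff $E[r^tF_t\,v_{X_t}]$, whose value is $v_i$.
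\end{theorem}

\begin{proof}
Here $Z_t=r^tF_t\,v_{X_t}$ and $Z_0=v_i$, so the last assertion is
Lemma~\ref{l:main}(a) and (b). The two bounds follow from
$r^tF_t=Z_t\,u_{X_t}$. Taking $t$-th roots gives the growth rate.
\end{proof}

If both players use limiting strategies, Lemma~\ref{l:main}(c) gives
$r^tE[F_t]=v_i\,E[u_{X_t}]$. For aperiodic $\G$ this tends to
$v_i\sum_j\mu_ju_j$, where $\mu$ is the stationary distribution of the chain
\eqref{e:p}. This recovers the limit in \cite[Theorem 7]{P}.

The proof sketch in \cite{P} also asserts a converse, which we prove in the
following form.

\begin{theorem}[Uniqueness on strongly connected graphs]
Consider positional strategies in which the Guesser's wager is determined by
the node and the Chooser ignores the wager. Among these, only the limiting
strategies, with $\beta$ allowed to depend on the node, are optimal for the
growth rate.
\end{theorem}

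\begin{proof}
Fix such a strategy for one player. If it is the Guesser's, let $\rho_{i,j}$ be
the mean of $R$ given the move $i\to j$. If it is the Chooser's, with
transition probabilities $p'$, let $\rho_{i,j}=p'_{i,j}/p_{i,j}$. For any path
$x_0,x_1,\dots$ from the starting node, the opponent can obtain
\[
 E[Z_t]=Z_0\prod_{s<t}\rho_{x_s,x_{s+1}} .
\]
The Chooser does so by walking the path, and the Guesser by staking everything
on each of its edges in turn.

Call a node \emph{bad} if the fixed strategy is not limiting there. At the
other nodes all $\rho_{i,j}$ equal $1$. At a bad node some edge strictly favors
the opponent. Indeed, in the first case some $\rho_{i,j}<1$ by \eqref{e:C}, as
in Theorem~\ref{t:fan}, and in the second case some $p'_{i,j}>p_{i,j}$. If bad
nodes exist, let the path take such an edge at each bad node, and otherwise
head for the nearest bad node. It meets one at least every $N$ rounds. So
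$E[Z_t]$ decays exponentially in the first case and grows exponentially in the
second, and the fixed strategy does not guarantee the rate $1/r$.
\end{proof}

\section{The Lying Oracle Game}

We close with an application from \cite{P}. It also shows why
Theorem~\ref{t:sc} controls $r^tE[F_t]$ only up to a constant factor.

\begin{example}\label{x:oracle}
An Oracle may lie at most once in any $n\ge2$ consecutive statements, and a
Bettor wagers at even odds on whether each statement is true. The graph is the
cycle $1\to2\to\dots\to n\to1$ with a loop at the starting node $1$, and the
edge $1\to2$ is the lie. Let $\lambda>1$ solve $\lambda^n=\lambda^{n-1}+1$.
Then \eqref{e:u} holds with
\[
 d=r=\lambda/2,\qquad u=(\lambda^{n-1},1,\lambda,\dots,\lambda^{n-2}).
\]
At node $1$ the Oracle tells the truth with probability $\lambda^{-1}$. With
$\beta=1$, the Bettor wagers $1-2\lambda^{-n}$ on the truth at node $1$, and
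everything at the other nodes. By Theorem~\ref{t:sc}, these strategies are
optimal for the growth rate, whose value is $2/\lambda$.

Under this pair, $r^tE[F_t]$ tends to $\sum_j\mu_ju_j/u_1$, which is less than
$1$. A Bettor who always stakes everything on the truth obtains $r^tE[F_t]=1$
against the same Oracle. So the limiting strategies are not a saddle point for
the payoff $\lim_tr^tE[F_t]$. \hfill$\blacksquare$
\end{example}

\end{document}
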